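# On Local Search for Simplex Cover: Greedy Optimality and Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu, Anshelevich and Chiang protect a single-level access network by solving Simplex Cover with a local search that adds and removes 3D edges. They give a weakly polynomial guarantee for its breadth-first version and recommend a prioritized depth-first version, whose complexity they leave open. We show that the two versions behave in opposite ways. Breadth-first search, with ties resolved by their priorities, never removes a 3D edge. Each of its intermediate covers is optimal for its number of 3D edges, and it reaches an optimum in the fewest iterations possible. The same structure gives a strongly polynomial algorithm for Simplex Cover with an upper bound on the number of 3D edges. Depth-first search, with strict priorities and an unfavorable listing of the 3D edges, can take exponentially many iterations. Deciding whether it ever selects a given 3D edge is PSPACE-complete. Both lower bounds hold for Terminal Backup networks of bounded pathwidth with weights written in binary.**

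## I. Introduction

### A. Motivation

A terminal in a single-level access network survives the loss of its uplink if it has a backup route to another terminal. Xu, Anshelevich and Chiang [1] show that finding the cheapest such routes, the *Terminal Backup* problem, is equivalent to *Simplex Cover*. In that formulation, terminals are covered by 2D edges (paths) and 3D edges (three paths meeting at a junction).

Their direct algorithm maintains a set $\Phi$ of 3D edges, initially empty, and completes it with a cheapest set of 2D edges. It improves $\Phi$ by five operations. In decreasing order of priority, these are

$$+\,,\qquad ++\,,\qquad -+\,,\qquad -\,,\qquad --\,,$$

where each sign adds or removes one 3D edge. Two questions arise.

*1) Must a Junction Ever Be Given Up?* A 3D edge blocks all others that meet it, so an early choice might seem to need revision. The answer matters to a carrier that can afford only $k$ junctions now and more later. Demanding at least $k$ disjoint 3D edges is NP-hard, since it includes Exact Cover by 3-Sets. We show that allowing at most $k$ is tractable, and that additions suffice.

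*2) What Does the First Improvement Cost?* Breadth-first search takes the best operation, while depth-first search takes the first improving one. The latter is reported to be faster in practice [1, Sec. V-C]. We show that it can be made to carry out a PSPACE-hard computation on its way to the optimum.

TABLE I
Behavior of the Direct Algorithm on $n$ Nodes ($k^*$ is the least number of 3D edges in an optimal cover)

| *Policy* | *Guarantee in [1]* | *This paper* |
|---|---|---|
| Breadth-first | Weakly polynomial | **Exactly $\lceil k^*/2\rceil\le\lceil n/6\rceil$ iterations, no removals** |
| Depth-first | Termination at an optimum | **$2^{\Omega(n)}$ iterations in the worst case, PSPACE-complete to predict** |

### B. Overview and Organization

Our contributions are the following.

- We solve Simplex Cover with at most $k$ 3D edges, for all $k$ at once, in strongly polynomial time. The method also applies to Simplex Matching.
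- We prove that breadth-first search is a greedy algorithm and that no policy uses fewer iterations.
- We prove the two lower bounds for depth-first search. They hold after the edge elimination of [1], and under both its resume and reset policies.

Sec. II reviews earlier work, and Sec. III defines the problem and the policies. Sec. IV treats the budgeted problem and breadth-first search. Sec. V treats depth-first search, and Sec. VI concludes. The Appendix constructs the computation embedded in Sec. V.

## II. Related Work

**Simplex Matching and General Factors**

Unweighted packing of edges and triangles was solved in [2]. Anshelevich and Karagiozova [3] solved weighted Simplex Matching by local search, and their optimality criterion is the starting point of Sec. IV. The approach was extended to general factors by Dudycz and Paluch [4] and to a class of jump systems by Kobayashi [5]. Strongly polynomial algorithms are known for certain restricted 2-matchings [6] and for Terminal Backup [7]; see also [8]. Strong polynomiality without a budget is therefore not new.

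**Greedy Algorithms**

Pricing the size of a solution is a classical way to obtain optimal matchings of every cardinality [9]. Steepest descent for M-convex functions likewise gives an optimum within every distance of its starting point [10]. We use the pricing idea. The theory of M-convexity does not apply directly, because optimizing over packings of a prescribed size is NP-hard here.

**Complexity of Local Search**

PSPACE-completeness of following a local search goes back to [11]. It is also known for some pivoting rules in linear programming [12], [13]. Our Appendix combines three known ideas: a binary counter in a landscape of bounded width [14], computation by changing one letter of a word at a time [15], and evaluation of quantified formulas by a one-way array [16].

To our knowledge, these works do not address a budget on 3D edges, the absence of removals, or the depth-first policy of [1].

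## III. Simplex Cover and Its Search Policies

Let $H$ be a hypergraph with node set $V$, some 2D edges, and $m\ge1$ 3D edges. Put $n=|V|$. Weights are nonnegative, and every node lies in a 2D edge. The *simplex condition* requires that the three pairs in each 3D edge $(x,y,z)$ be 2D edges and that

$$w_{x,y,z}\ge (w_{x,y}+w_{y,z}+w_{x,z})/2 .$$

Simplex Cover asks for a cheapest set of edges covering $V$. Simplex Matching asks for a cheapest partition of $V$ into edges.

A Terminal Backup network $G$ is a weighted graph with terminals and Steiner nodes. It defines an instance $H(G)$ on its terminals. A pair weighs its distance in $G$, and a triple weighs its least total distance to a common node.

TABLE II
Notation

| | |
|---|---|
| Packing $\Phi$ | A set of disjoint 3D edges, covering the nodes $V(\Phi)$ |
| Parity of $\Phi$ | The parity of its number of edges |
| Distance of two packings | The size of their symmetric difference |
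| $\hat w_v$ | The least weight of a 2D edge at $v$ |
| $MinCover(\Phi)$ | $w(\Phi)$ plus the cost of a cheapest 2D edge cover of $H-V(\Phi)$, or $\infty$ if there is none |
| $OPT_k$ | The least cost of a cover with at most $k$ 3D edges, with $OPT_{-1}=\infty$ |

The direct algorithm [1, Algorithm 2] starts at $\Phi=\emptyset$. An *iteration* applies one of the five operations to obtain a packing with strictly smaller $MinCover$. The algorithm stops when this is impossible.

- *Breadth-first search* takes an operation with the largest reduction. Ties between different kinds of operation are resolved by priority, and other ties arbitrarily.
- *Depth-first search* takes the first improving operation it meets, of the highest priority for which one exists. For '+' and '−', the 3D edges are scanned along a list given with the input. The first scan of each of these two kinds starts at the head of the list. Later scans may restart there (*reset*) or continue cyclically (*resume*). The other three kinds may be scanned in any order.

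We use one known result.

***Theorem** 1 ([3]; see also [7, Theorem 3.1]):* In a hypergraph with real weights satisfying the simplex condition, let $M(\Phi)$ be the least weight of a perfect matching whose set of 3D edges is $\Phi$. If $M(\Phi)$ is finite and not minimum, then $M(\Psi)<M(\Phi)$ for some $\Psi$ at distance at most two from $\Phi$.

In the language of [7], a 3D edge is a node with allowed degrees $\{0,2,3\}$. The simplex condition lets us weight its three legs so that they sum to $w_{x,y,z}$ and any two cost at least the corresponding 2D edge.

It is convenient to let the completing 2D edges touch $V(\Phi)$. Let $F(\Phi)$ be $w(\Phi)$ plus the least cost of 2D edges of $H$ covering $V\setminus V(\Phi)$. Then $F$ is finite, $F\le MinCover$, and

$$F(\Phi)=w(\Phi)+\min_N\Big(w(N)+\sum_{v\notin V(\Phi)\cup V(N)}\hat w_v\Big),\tag{1}$$

where $N$ ranges over matchings of 2D edges in $H-V(\Phi)$. Indeed, each term on the right pays for a cover. Conversely, take a maximal such matching inside a given cover. Each remaining node then has a separate edge of that cover.

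Call a packing $\Phi$ *efficient* if $F(\Phi)=OPT_{|\Phi|}<OPT_{|\Phi|-1}$.

***Lemma** 1:* We have $OPT_k=\min\{F(\Phi):|\Phi|\le k\}$. If $\Phi$ is efficient, then $MinCover(\Phi)=F(\Phi)$.

*Proof:* Suppose a cover contains $(x,y,z)$ and another edge at $x$. Replace $(x,y,z)$ by the cheaper of $\{(y,z)\}$ and $\{(x,y),(x,z)\}$. By the simplex condition, this gives a cover with fewer 3D edges and no greater cost. Repeating the step proves the first claim.

If $\Phi$ is efficient, the step cannot be applicable to a cover attaining $F(\Phi)$. The 2D edges of that cover therefore avoid $V(\Phi)$. ■

## IV. Breadth-First Search: A Greedy Algorithm

### A. Theoretical Properties

For $\lambda\ge0$, put $F_\lambda(\Phi)=F(\Phi)+\lambda|\Phi|$. Call $\Phi$ *$\lambda$-stable* if it minimizes $F_\lambda$ among the packings of its own parity. The next lemma rests on the fact that both size and parity can be priced without violating the simplex condition.

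***Lemma** 2:* Let $\lambda\ge0$.

(a) If no packing at distance two from $\Phi$ has smaller $F_\lambda$, then $\Phi$ is $\lambda$-stable.

(b) If $\Phi$ is $\lambda$-stable, then so is some packing at distance one from $\Phi$.

*Proof:* For a real number $\mu$, modify $H$ as follows.

- Increase the weight of every 3D edge by $\lambda$.
- Join each node $v$ to a new copy $v'$ with weight $\hat w_v$, and join all pairs of copies with weight zero.
- Add a 3D edge $Q=(q,q',q'')$ on three new nodes. It and its three pairs have weight zero.
- Join $q$ to every copy with weight $\mu$.

The simplex condition still holds. There are $2n+3$ nodes, so a perfect matching uses an odd number of 3D edges. Let $\Phi$ be those it takes from $H$. If $|\Phi|$ is even, it also uses $Q$. If $|\Phi|$ is odd, it uses $(q',q'')$ and matches $q$ to a copy.

Conversely, every pair $\Phi,N$ in (1) extends to a perfect matching. Match the uncovered nodes to their copies. This leaves $3|\Phi|+2|N|$ copies, which can be paired off, together with $q$ if their number is odd.

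The cheapest perfect matching associated with $\Phi$ thus has weight $F_\lambda(\Phi)$ for even $\Phi$, and $F_\lambda(\Phi)+\mu$ for odd $\Phi$. By Theorem 1, a packing that minimizes this function within distance two minimizes it globally.

For (a), choose $\mu$ to penalize the other parity so heavily that no packing at distance one improves on $\Phi$.

For (b), choose $\mu$ so that $\Phi$ ties with its best neighbor at distance one. Such a neighbor exists because $m\ge1$. Then $\Phi$ is a global minimizer, and so is that neighbor. ■

Let $g(\Phi)$ be the largest reduction in $F$ obtainable by '++', or zero if no '++' reduces $F$.

***Lemma** 3:* Suppose $\Phi$ is $\lambda_0$-stable, and put $\lambda=g(\Phi)/2$. Then $\lambda\le\lambda_0$ and $\Phi$ is $\lambda$-stable. If $\lambda>0$, every '++' that reduces $F$ by $g(\Phi)$ gives a $\lambda$-stable packing.

*Proof:* Stability gives $g(\Phi)\le2\lambda_0$. We check the hypothesis of Lemma 2(a). No '++' reduces $F_\lambda$, by the choice of $\lambda$. No '−+' does, since it would also reduce $F_{\lambda_0}$. A '−−' increases $F$ by at least $2\lambda_0\ge2\lambda$, so it does not reduce $F_\lambda$ either.

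Hence $\Phi$ is $\lambda$-stable. A '++' with reduction $2\lambda$ leaves $F_\lambda$ unchanged, which proves the last claim. ■

### B. Algorithm for Simplex Cover with a Budget

Algorithm 1 grows one chain of even packings and one chain of odd packings.

```
1: choose a 3D edge e minimizing F({e})
2: for each starting packing Φ in {∅, {e}} do
3:    record Φ
4:    while g(Φ) > 0 do
5:       apply a '++' reducing F by g(Φ); record Φ
6:    end while
7: end for
8: for each k, return a recorded packing of size at most k
   with least F, together with its 2D edges
```
**Algorithm 1:** Budgeted_Simplex_Cover

***Theorem** 2:* For every $k$, Algorithm 1 returns a cheapest cover with at most $k$ 3D edges. It uses $O(nm^2)$ ordinary weighted matching computations in total. The same bound holds for Simplex Matching with at most $k$ 3D edges.

*Proof:* Both starting packings are $\lambda$-stable for large $\lambda$. By Lemma 3, every recorded packing is $\lambda$-stable for some $\lambda\ge0$, and the last packing in each chain is $0$-stable.

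Let $\Psi$ be any packing of size at most $k$. The chain of its parity either contains a packing of size $|\Psi|$ or ends at a smaller size. In either case, that recorded packing has $F$-value at most $F(\Psi)$. Lemma 1 now gives optimality.

A packing has at most $n/3$ edges, so there are $O(n)$ rounds. Each round evaluates (1) $O(m^2)$ times, and each evaluation is a weighted matching problem.

For Simplex Matching, replace every $\hat w_v$ in (1) by a number exceeding the total edge weight. Lemmas 2 and 3 use only the form of (1), so they remain valid. A minimizer then leaves no node unmatched whenever the budget admits a perfect matching. ■

Pairs are necessary. Take two disjoint 3D edges of weight 3, give their pairs weight 2, and join the two triples by one 2D edge of weight 3. Then $OPT_0,OPT_1,OPT_2$ are $7,7,6$. This also shows that $OPT_k$ need not be convex in $k$.

### C. The Number of Iterations

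The algorithm of [1] differs from Algorithm 1 in that it evaluates $MinCover$, permits removals, and can change parity. It nevertheless behaves greedily.

***Theorem** 3:* Breadth-first search uses only '++' operations, apart from at most one '+'. Every packing $\Phi$ it visits satisfies $MinCover(\Phi)=OPT_{|\Phi|}$. It stops at an optimum after exactly $\lceil k^*/2\rceil$ iterations, and no policy starting at $\emptyset$ reaches an optimum sooner.

*Proof:* We show inductively that the current packing $\Phi$ is efficient and is stable for some parameter. Both properties hold for $\emptyset$.

Put $j=|\Phi|$, $g=g(\Phi)$ and $\lambda=g/2$. Let $\gamma$ be the largest reduction in $F$ given by a '+'. It may be negative, and we set $\gamma=-\infty$ if no '+' is available. By Lemma 3, every $\Psi$ of the same parity as $\Phi$ satisfies

$$F(\Phi)-F(\Psi)\le\lambda(|\Psi|-j).\tag{2}$$

Write the minimum of $F_\lambda$ over the other parity as $F(\Phi)-\rho+\lambda(j+1)$. Then $\rho\ge\gamma$, and every $\Psi$ of that parity satisfies

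$$F(\Phi)-F(\Psi)\le\rho+\lambda(|\Psi|-j-1).\tag{3}$$

By Lemma 2(b), this minimum is attained by a '+' or a '−' from $\Phi$. In the first case, $\rho=\gamma$. In the second, efficiency of $\Phi$ makes the minimum exceed $F(\Phi)+\lambda(j-1)$, so $\rho<g$. There are now three cases.

*Case 1: $g=0$ and $\gamma\le0$.* Here $\lambda=0$ and $\rho\le0$. By (2) and (3), $\Phi$ is optimal, and the search stops.

*Case 2: $\gamma>0$ and $\gamma\ge g$.* Here $\rho=\gamma$. Efficiency, (2) and (3) give

$$OPT_{j+2}=OPT_{j+1}=F(\Phi)-\gamma<OPT_j .$$

A '+' that is best for $F$ gives an efficient packing, so by Lemma 1 it attains this value for $MinCover$ too. No operation does better, and the tie rule selects a '+' attaining it. Since $F\le MinCover$, the selected packing also has this $F$-value. It is therefore efficient and, by (3), $\lambda$-stable.

*Case 3: $g>0$ and $g>\gamma$.* Here $\rho<g$, so

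$$OPT_{j+2}=F(\Phi)-g<OPT_{j+1}.$$

As in Case 2, Lemma 1 shows that the search attains this value, now necessarily by a '++'. The new packing is efficient and $\lambda$-stable.

This completes the induction. By Lemma 3, the successive values of $\lambda$ do not increase.

Next we show that Case 2 occurs at most once. Suppose it first occurs at parameter $\lambda_1$. Let $\Delta(\lambda)$ be the minimum of $F_\lambda$ over the old parity, minus its minimum over the new parity. Then

$$\Delta(\lambda_1)=\gamma-\lambda_1\ge\lambda_1 .$$

Each of the two minima is continuous and piecewise linear. Away from breakpoints, its slope is the size of any minimizer. Lemma 2(b) thus shows that $\Delta$ has slopes $\pm1$. Consequently, $\Delta(\lambda)\ge\lambda$ for $0\le\lambda\le\lambda_1$.

Any later packing $\Phi'$ of the new parity is $\lambda$-stable for some $\lambda$ in this range. For every available addition $e$,

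$$F(\Phi'\cup\{e\})+\lambda-F(\Phi')\ge\Delta(\lambda)\ge\lambda .$$

So no further '+' is improving.

The final packing is efficient and optimal, and hence has size $k^*$. It is reached in $\lceil k^*/2\rceil$ iterations. Every policy needs this many, because an operation increases the size by at most two. ■

## V. Depth-First Search: Worst-Case Complexity

Before searching, [1] eliminates a 2D edge if $w_{a,b}\ge\hat w_a+\hat w_b$. It eliminates a 3D edge if $w_{a,b,c}\ge w_{a,b}+\hat w_c$ for some ordering of its nodes. We include this step.

***Theorem** 4:* Run depth-first search on $H(G)$ after edge elimination, with either reset or resume.

(a) For infinitely many $n$, there are a network $G$ with $n$ terminals and $O(n)$-bit positive integer weights, and a list of its 3D edges, on which the search takes $2^{\Omega(n)}$ iterations.

(b) Given $G$, the list and a 3D edge $e$, deciding whether the search ever selects $e$ is PSPACE-complete, for any fixed scanning rule implementable in polynomial space.

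Both statements hold for networks whose pathwidth is bounded by an absolute constant.

In our networks, a first group of additions is profitable when it is made. A second group then makes it worthwhile to remove every edge of the first. Because '−+' has priority over '−', the search postpones those removals until it has completed a long sequence of exchanges.

### A. Path Landscapes

A *path landscape* has cells $0,\dots,r+1$, finite value sets $X_i$, and nonnegative integer functions $\psi_i$ on $X_i\times X_{i+1}$. An assignment has score $\sum_{i=0}^r\psi_i(x_i,x_{i+1})$. An *ascent* changes one cell at a time, strictly increasing the score, until no such change remains.

***Lemma** 4:* The following landscapes, with initial assignments, can be constructed in polynomial time. Their value sets have bounded size and their scores have $O(r)$ bits.

(a) For every $r\ge1$, a landscape in which every ascent has at least $2^r-2$ steps.

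(b) For every quantified Boolean formula in prenex conjunctive form, a landscape with a value $x^*\in X_{r+1}$ such that every ascent uses $x^*$ if the formula is true, and none does if it is false.

*Proof:* See the Appendix. ■

### B. From a Landscape to a Network

Fix a landscape and an integer $\Lambda$ greater than twice every value of every $\psi_i$. Build $G$ as follows.

*1) Cell Triples:* Create a terminal $s_i$ for each cell. For each $x\in X_i$, create two terminals, its *left* and *right ports*. Join $s_i$ and these ports to a new Steiner node by edges of weight $11\Lambda$. Call this triple of terminals $T_{i,x}$.

*2) Helpers:* For each port $a$, create terminals $z_a,h_a,h'_a,h''_a$. Join the last three to a new Steiner node by edges of weight $7\Lambda$, and call their triple a *helper*. Add $(z_a,h_a)$ with weight $20\Lambda$. Add $(a,z_a)$ with weight $21\Lambda$, or with weight $20\Lambda$ if $a$ is a right port of the last cell.

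*3) Score Edges:* Let $a$ be the right port of $x\in X_i$ and $b$ the left port of $y\in X_{i+1}$. If $\psi_i(x,y)>0$, add $(z_a,z_b)$ with weight $24\Lambda-\psi_i(x,y)$.

*4) Hub:* Call all the terminals above *core* terminals. Add two further terminals $o,o'$, joined with weight 1. Join every core terminal to $o$ with weight $12\Lambda$.

For bounded value sets, $G$ has $\Theta(r)$ nodes. It has bounded pathwidth, with bags consisting of $o$, $o'$ and the nodes of two consecutive cells. We have $\hat w_v=12\Lambda$ for core terminals and $\hat w_o=\hat w_{o'}=1$.

We first determine which edges survive elimination. A path from $u$ to $v$ through another terminal has length at least $\hat w_u+\hat w_v$. Each route between terminals that is a single edge, or passes through just one Steiner node, is shorter than this bound. These routes therefore give exactly the surviving 2D edges.

Suppose a triple $(a,b,c)$ survives and its weight is attained at a node $s$. Then

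$$d(s,a)+d(s,b)+d(s,c)<w_{a,b}+\hat w_c\le d(s,a)+d(s,b)+\hat w_c .$$

Thus $d(s,c)<\hat w_c$, and likewise for $a$ and $b$. It follows that $s$ is a Steiner node adjacent to all three. Conversely, the cell triples and helpers have weights $33\Lambda$ and $21\Lambda$. They survive because $33<22+12$ and $21<14+12$.

Every residual hypergraph is connected through $o$, so the decomposition into components used in [1] never applies.

Define the *saving* of an edge on core terminals as $12\Lambda$ times its number of nodes, minus its weight.

TABLE III
Savings of the Surviving Edges on Core Terminals

| *Edge* | *Saving* |
|---|---|
| Cell triple | $3\Lambda$ |
| Pair in a cell triple | $2\Lambda$ |
| Helper | $15\Lambda$ |
| Pair in a helper | $10\Lambda$ |
| $(z_a,h_a)$ | $4\Lambda$ |
| $(a,z_a)$ | $3\Lambda$, or $4\Lambda$ at a right port of the last cell |
| Score edge | $\psi_i(x,y)<\Lambda/2$ |

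The edge $(o,o')$ is forced, and every core terminal keeps its cheapest edge, the one to $o$, in the residual graph. The argument for (1) therefore shows that $MinCover(\Phi)$ is a constant minus $S(\Phi)$. Here $S(\Phi)$ is the saving of $\Phi$ plus the largest saving of a matching on the remaining core terminals.

A packing contains at most one triple of each cell, since these share $s_i$. Say that cell $i$ is *occupied*, with value $x$, if $T_{i,x}\in\Phi$.

***Lemma** 5:* Let $\Phi$ be a packing.

(a) If $\Phi$ contains no helper, occupying an empty cell increases $S$ by $\Lambda$.

(b) Adding a helper always increases $S$ by at least $\Lambda$.

(c) If $\Phi$ contains all helpers, then, for a constant $S_0$,

$$S(\Phi)=S_0-\sum_{i\text{ occupied}}\pi_i+\sum_{i,\,i+1\text{ occupied}}\psi_i(x_i,x_{i+1}),\tag{4}$$

where $\pi_i=3\Lambda$ for $i\le r$ and $\pi_{r+1}=4\Lambda$.

*Proof:* (a) A matching saves at most $4\Lambda$ at each $z_a$ and at most $10\Lambda$ inside each helper. Inside the triples of cell $i$, it has at most $|X_i|$ edges if the cell is empty, and $|X_i|-1$ if it is occupied. All these bounds are attained together by the edges $(z_a,h_a)$, the edges $(h'_a,h''_a)$, and the edges joining the two ports of each unused value. Occupying a cell thus gains $3\Lambda-2\Lambda$.

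(b) Delete the edges meeting the helper from a best matching. This loses at most $10\Lambda+4\Lambda$, while the helper saves $15\Lambda$.

(c) Call a port *free* if it is outside $V(\Phi)$. For each free port $a$, divide the saving of $(a,z_a)$ into a share of $2\Lambda$ for $a$ and the remainder, at least $\Lambda$, for $z_a$. Other nodes have share zero.

By Table III, any residual edge that meets a node with positive share saves at most the sum of the shares of its ends. The only other residual edges are score edges between the selected values of consecutive cells. These are pairwise disjoint. Taking all of them, together with $(a,z_a)$ for every free port, is therefore optimal.

Occupying a cell gains $3\Lambda$ for its triple and loses the edges $(a,z_a)$ at its two ports. Those edges save $6\Lambda$ in total, or $7\Lambda$ in the last cell. This gives (4). ■

### C. The Run of the Search

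*Proof of Theorem 4:* Apply the construction to a landscape from Lemma 4. List the cell triples cell by cell, starting with cell $r+1$. Within each cell, put the triple of its initial value first. List the helpers last. The run has three stages.

*1) Additions:* By Lemma 5(a), the search adds the initial triple of each cell in turn. Each addition blocks the other triples of that cell. By Lemma 5(b), the search then adds all helpers. This holds under both reset and resume.

*2) Exchanges:* Every unused triple now meets $V(\Phi)$, so no '+' or '++' is available. The available '−+' operations are exactly the changes of one cell's value. By (4), such an operation improves the cover precisely when it increases the landscape's score. Since '−+' has priority over both kinds of removal, the search follows an ascent to its end. Lemma 4(a) proves part (a).

*3) Removals:* While all helpers are present, (4) and the choice of $\Lambda$ show that removing a cell triple is always improving, and adding one is always worsening. The first '−' therefore removes the triple of cell $r+1$, which comes first in the list.

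We claim that from then on all helpers stay and the last cell remains empty. We check each kind of operation.

- A '+' or '++' can only add cell triples, and so is worsening.
- Exchanging a helper for a cell triple is worsening. Add the cell triple first, and then apply Lemma 5(b).
- Exchanging another cell's triple for one in the last cell changes $S$ by less than $3\Lambda-4\Lambda+\Lambda/2<0$.
- A '−' of a helper is worsening, by Lemma 5(b).
- A '−−' is considered only when no '−' improves. Then $\Phi$ contains only helpers, and no '−−' improves either.

This proves the claim. Hence the search selects $T_{r+1,x^*}$ at some time if and only if it does so during the ascent. By Lemma 4(b), this happens exactly when the formula is true, which proves PSPACE-hardness. For membership, simulate the search, storing only its current state. ■

## VI. Conclusion

Started from the empty packing, Simplex Cover never requires a 3D edge to be withdrawn if additions are chosen well. This gives an exact algorithm for every budget on 3D edges and the exact iteration count of breadth-first search. Accepting the first improvement and postponing removals can instead take exponential time.

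Our lower bounds use a chosen list and exponentially large weights. Large weights are unavoidable for an exponential run, since each iteration reduces an integer cost. The bounds do not cover point sets in the plane, which are the setting of the experiments in [1]. That case remains open, as does depth-first search under other orders of priority.

## Appendix

### A. Simulating a Cascade by a Path Landscape

A *cascade* has a finite label set $D$, a source label $d_0$, maps $\delta_1,\dots,\delta_r:D^2\to D$, and initial labels $d_{i,0}$. In *wave* $t\ge1$, its labels are

$$d_{0,t}=d_0,\qquad d_{i,t}=\delta_i(d_{i-1,t},d_{i,t-1}).$$

Thus stage $i$ reads the new label on its left and its own previous label.

We attach a counter to the cascade by giving each label two extra bits $b$ and $c$. Set $b(d_0)=0$ and $c(d_0)=1$, start the other stages with both bits zero, and update them by

$$b(\delta_i(u,v))+2c(\delta_i(u,v))=c(u)+b(v).\tag{5}$$

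After wave $t$, the bits $b$ represent $t$ modulo $2^r$. In particular, $c(d_{r,t})=1$ exactly when $2^r$ divides $t$.

We now define the landscape. Every value has a *phase* in $\mathbb Z_3$.

- A value of cell $0$ is just a phase. We set $old=out=d_0$ for it.
- A value of cell $i$, for $1\le i\le r$, is a phase and two labels $in$ and $old$. We set $out=\delta_i(in,old)$.
- A value of cell $r+1$ is a phase and a label $in$ with $c(in)=0$.

Link $i$ joins a value $x$ of cell $i$ to a value $y$ of cell $i+1$. It is *quiet* if their phases agree and $in(y)=out(x)$. It is *pending* if the phase of $x$ is one more than that of $y$ and $in(y)=old(x)$. Otherwise it is *broken*.

Put $K=r+1$, $R=4K2^r$ and $d=out(x)$, and define

$$\psi_i(x,y)=\begin{cases}4R+K2^i\,b(d)&\text{if quiet},\\ 4R+K2^i\big(b(d)+2c(d)\big)+i-K&\text{if pending},\\ 0&\text{if broken}.\end{cases}$$

An unbroken link scores between $3R$ and $5R$. A cell meets at most two links, so if none is broken, an improving change cannot break one. Consider a change of one cell with all links unbroken before and after it.

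*1) The Phase Increases by One:* Call this an *advance*. The left link, if present, must change from pending to quiet. The right link, if present, must change from quiet to pending. The new $in$ is the left neighbor's $out$, which we call $u$. The new $old$ is the cell's previous $out$.

For $1\le i\le r$, the left link loses $K2^ic(u)+i-1-K$. By (5), the right link gains $K2^ic(u)+i-K$. The net gain is 1. An advance of cell $0$ gains $K$. An advance of cell $r+1$ requires $c(u)=0$ and gains 1.

*2) The Phase Decreases by One:* This is the reverse of an advance, so it lowers the score.

*3) The Phase Is Unchanged:* For an end cell, the value cannot change. For an inner cell, both links keep their types, and the left neighbor determines $in$. The right neighbor determines $out$ if its link is quiet, and $old$ if it is pending. Either way $out$ is unchanged, and so is the score.

The improving changes are therefore exactly the advances.

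Say that cell $i$ is *at time* $t$ if its phase is $t\bmod 3$ and, where applicable, $in=d_{i-1,t}$ and $old=d_{i,t-1}$. Start every cell at time 1, so that all links are quiet. By induction, each advance increases one cell's time by one, and consecutive times satisfy $t_i-t_{i+1}\in\{0,1\}$.

An ascent cannot stop while $t_{r+1}<2^r-1$. If there is a pending link, the cell just after the rightmost one can advance. If there is none, cell $0$ can advance. Also, the last cell cannot reach time $2^r$, because $c(d_{r,2^r})=1$. Hence, in every ascent, the last cell takes exactly the successive values

$$(d_{r,t},\ t\bmod3),\qquad t=1,\dots,2^r-1.\tag{6}$$

### B. Proof of Lemma 4

*Proof:* For (a), use the counter alone and apply (6).

For (b), write the formula as $Q_\ell y_\ell\cdots Q_1y_1\,\theta$, where $\ell\ge1$ and $\theta$ has $p\ge1$ clauses. Use $p+1$ blocks of $\ell$ stages, followed by one final stage. Each block has its own $\ell$-bit counter, initially zero, whose first stage receives a carry in every wave. Before wave $t$, each such counter holds the digits $y_1,\dots,y_\ell$ of $t-1$ modulo $2^\ell$, least significant first.

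Block $j\le p$ evaluates clause $j$ on these digits as it increments them. Two flags travel with the wave. One records whether a true literal of the current clause has been seen, and the other whether all earlier clauses hold. The last block thus receives the value of $\theta$.

In the last block, each carry is accompanied by a truth value, starting with that of $\theta$. Stage $i$ of this block acts as follows.

- With no incoming carry, it keeps its memory and emits no carry.
- With a carry and digit 0, it stores the incoming truth value, sets its digit to 1, and emits no carry.
- With a carry and digit 1, it resets its digit and emits a carry. The accompanying value is the conjunction of the stored and incoming values if $Q_i=\forall$, and their disjunction otherwise.

By induction on $i$, this stage emits a carry exactly in the waves $t$ divisible by $2^i$. The accompanying value is that of $Q_iy_i\cdots Q_1y_1\,\theta$ at the current digits $y_{i+1},\dots,y_\ell$. Indeed, the two values it combines arrive in waves $t-2^{i-1}$ and $t$. These waves have the same higher digits, and have $y_i=0$ and $y_i=1$ respectively.

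The final stage takes the label YES if it receives a carry with value true, and NO otherwise. It shows YES in wave $2^\ell$ if the formula is true, and never shows YES if the formula is false. Each label holds a bounded number of bits.

Now attach the counter of Appendix A. Since $r=(p+1)\ell+1>\ell+1$, both counter bits of the final stage are zero in wave $2^\ell$. Let $x^*$ have label $(\mathrm{YES},0,0)$ and phase $2^\ell\bmod3$. The claim follows from (6). ■

## References

[1] D. Xu, E. Anshelevich, and M. Chiang, "On survivable access network design: Complexity and algorithms," in *IEEE INFOCOM*, 2008.

[2] G. Cornuéjols, D. Hartvigsen, and W. Pulleyblank, "Packing subgraphs in a graph," *Operations Research Letters*, vol. 1, 1982.

[3] E. Anshelevich and A. Karagiozova, "Terminal backup, 3D matching, and covering cubic graphs," *SIAM J. Comput.*, vol. 40, 2011.

[4] S. Dudycz and K. Paluch, "Optimal general matchings," in *WG*, 2018.

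[5] Y. Kobayashi, "Optimal general factor problem and jump system intersection," arXiv:2209.00779.

[6] G. Pap, "Weighted restricted 2-matching," *Mathematical Programming*, vol. 119, pp. 305–329, 2009.

[7] S. Shao and S. Živný, "Real-weighted general factors on subcubic graphs," arXiv:2301.11761.

[8] "Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection," arXiv:2612.45404.

[9] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[10] A. Shioura, "M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system," *Mathematics of Operations Research*, vol. 47, 2022.

[11] C. H. Papadimitriou, A. A. Schäffer, and M. Yannakakis, "On the complexity of local search," in *ACM STOC*, 1990.

[12] I. Adler, C. Papadimitriou, and A. Rubinstein, "On simplex pivoting rules and complexity theory," in *IPCO*, 2014.

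[13] J. Fearnley and R. Savani, "The complexity of the simplex method," in *ACM STOC*, 2015.

[14] D. A. Cohen, M. C. Cooper, A. Kaznatcheev, and M. Wallace, "Steepest ascent can be exponential in bounded treewidth problems," *Operations Research Letters*, vol. 48, 2020.

[15] M. Wrochna, "Reconfiguration in bounded bandwidth and tree-depth," *J. Comput. Syst. Sci.*, vol. 93, 2018.

[16] J. H. Chang, O. H. Ibarra, and A. Vergis, "On the power of one-way communication," *J. ACM*, vol. 35, 1988.
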